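# Adaptive Estimation of Many Traces from Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many matrix–vector products are needed to estimate $q$ linear functionals of an unknown positive semidefinite matrix to Euclidean error $\varepsilon$. For one functional, order $1/\varepsilon$ is known to be optimal with or without adaptivity, and reusing the same queries gives $O(q^{1/2}/\varepsilon)$ for $q$ functionals. We show that this bound is optimal for non-adaptive algorithms, whereas the adaptive complexity is
$$\Theta\big(\min\{q^{1/3}\varepsilon^{-4/3},\ q^{1/2}\varepsilon^{-1}\}\big).$$
Both results hold up to absolute constants. Without definiteness, the polynomial gain disappears. The main tool is a bound on the number of nearly null vectors that any adaptive algorithm can find in a random matrix with a heavy-tailed spectrum.

## 1. Introduction

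Stochastic trace estimation recovers linear statistics of a matrix that can be applied to vectors but is too expensive to form (Hutchinson, 1990). Learning problems usually call for many such statistics of one matrix. The gradient of a Gaussian process likelihood contains one trace per hyperparameter (Gardner et al., 2018). Learning a diagonal, sparse or linearly parametrized approximation of an operator requires one trace per coefficient (Baston and Nakatsukasa, 2022; Amsel et al., 2024, 2025).

Let $A$ be an unknown symmetric $n\times n$ matrix and let $T_1,\dots,T_q$ be known symmetric matrices. Our target is
$$\mathcal T(A)=\big(\operatorname{tr}(T_1A),\dots,\operatorname{tr}(T_qA)\big)\in\mathbb R^q .$$
A randomized algorithm chooses $v_1,\dots,v_k$ and observes $Av_1,\dots,Av_k$ exactly. It is *adaptive* if a query may depend on earlier answers. Only queries are counted.

### 1.1 Error criterion

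**Assumption 1.** $A\succeq0$ and $\operatorname{tr}A\le1$.

**Assumption 2.** For every $\theta\in\mathbb R^q$, the matrix $T_\theta=\sum_l\theta_lT_l$ satisfies $\|T_\theta\|_{\rm op}\le\|\theta\|$.

Assumption 2 says exactly that $\|\mathcal T(A)\|\le1$ under Assumption 1. It only fixes the scale, so every linear map into $\mathbb R^q$ is covered.

Let $e_{\rm ad}(q,k)$ be the infimum of the $\varepsilon$ with the following property. For every $n$ and every $\mathcal T$ obeying Assumption 2, some $k$-query algorithm achieves $\|\hat{\mathcal T}-\mathcal T(A)\|\le\varepsilon$ with probability at least $2/3$ on each $A$ obeying Assumption 1. Define $e_{\rm non}(q,k)$ likewise for non-adaptive algorithms.

### 1.2 Adaptivity in linear problems

For one trace, the Hutch++ estimator of Meyer et al. (2021) has error $O(1/k)$. This rate is optimal, and it is attained without adaptivity (Meyer et al., 2021; Jiang et al., 2021; Persson et al., 2022). Sharing the queries among $q$ traces gives error $O(q^{1/2}/k)$. To our knowledge, no better general bound and no matching lower bound have been established.

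Adaptivity is also known to improve only constants for regular sparsity patterns (Amsel et al., 2024); see Musco and Ramesh (2026) for general patterns. Amsel et al. (2024) remark that adaptivity might help when $A$ has additional structure. It can help in linear problems under other kinds of measurement (Heinrich, 2024; Kunsch et al., 2024). This leaves two questions. What is the cost of $q$ traces? Can adaptive matrix–vector products reduce it?

### 1.3 Contributions and notations

We answer both questions by proving that, for all $q,k\ge1$,
$$e_{\rm ad}(q,k)\asymp\min\Big\{1,\ \frac{q^{1/4}}{k^{3/4}},\ \frac{q^{1/2}}{k}\Big\},\qquad e_{\rm non}(q,k)\asymp\min\Big\{1,\ \frac{q^{1/2}}k\Big\}.$$

The adaptive lower bound needs a new argument. Wishart methods (Braverman et al., 2020; Zhang et al., 2026) are tied to the Wishart spectrum, whereas our hard matrix has a heavy-tailed spectrum. The block Krylov reduction of Chewi et al. (2024) allows any spectrum, but replaces $k$ queries by about $k^2$ vectors, which loses the exponent. We follow that work in representing queries by polynomials, and then control determinants of these polynomials so that each query is charged once.

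We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_{\rm N}$ for the operator, Frobenius and nuclear norms. The projector onto a subspace $\mathcal V$ is $\Pi_{\mathcal V}$, and $\mathcal K\ominus\mathcal V$ is the orthogonal complement of $\mathcal V$ in $\mathcal K$. All constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute.

## 2. Adaptive Estimation Procedure

The procedure has three steps. We first subtract a Nyström approximation from $A$, as in Persson et al. (2022), leaving a positive semidefinite residual $B$. We then draw approximate samples $y$ from $N(0,B)$. For exact samples, the vector $(y^\top T_ly)_l$ would have total variance at most $2$, whatever the value of $q$. Finally, a Hutchinson term removes the bias of the approximation. Only this last term has a variance that grows with $q$.

### 2.1 Implementation of the filter

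Polynomial approximation of the square root is a standard way to sample Gaussians (Chow and Saad, 2014). With $\mathrm{Ch}_m$ the Chebyshev polynomials and $\beta=4900/k$, put
$$f(\lambda)=\frac{4\beta^{1/2}}\pi\sum_{m=1}^D\frac{1-\mathrm{Ch}_m(1-2\lambda/\beta)}{4m^2-1},\qquad r(\lambda)=\lambda-f(\lambda)^2 .$$
For $D=0$ we have $f=0$.

**Algorithm 1.** Filtered estimation, with integers $k\ge2$ and $0\le D\le k$.

1. *Deflation.* Draw a standard Gaussian $\Omega\in\mathbb R^{n\times2k}$. Set $\hat A=A\Omega(\Omega^\top A\Omega)^+\Omega^\top A$ and $B=A-\hat A$.
2. *Filtering.* For each of $\lceil k/\max(D,1)\rceil$ independent standard Gaussian vectors $g$, compute $y=f(B)g$ and $r(B)g$.
3. *Debiasing.* For each $g$, set $Z_l=y^\top T_ly+g^\top T_l\,r(B)g$. Let $\bar Z$ be the average of the vectors $Z$.

Return $\hat{\mathcal T}=\mathcal T(\hat A)+\bar Z$.

The algorithm runs in polynomial time, and its queries do not depend on the matrices $T_l$.

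## 3. Adaptive Theory

**Theorem 1 (Filtered estimation).** *Under Assumptions 1 and 2, Algorithm 1 uses at most $6k$ queries. If $D\ge1$, then with probability at least $4/5$,*
$$\|\hat{\mathcal T}-\mathcal T(A)\|^2\lesssim\underbrace{\frac Dk}_{\text{sampling}}+\underbrace{\frac q{k^2D}}_{\text{debiasing}} .$$
*If $D=0$, the algorithm is non-adaptive and the bound is $q/k^2$.*

The two terms balance at $D\asymp(q/k)^{1/2}$. No algorithm improves on the resulting rate.

**Theorem 2 (Adaptive minimax rate).** *For all $q,k\ge1$,*
$$e_{\rm ad}(q,k)\asymp\min\{1,\ q^{1/4}k^{-3/4},\ q^{1/2}k^{-1}\}.$$
*The lower bound is attained in dimension $n\asymp q+k$.*

The lower bound hides a $q$-dimensional signal behind a large positive semidefinite mask. A query is very informative only if the mask nearly annihilates it. A Chebyshev filter produces one such query for about every $(n/k)^{1/2}$ products, and we prove that no adaptive method produces them faster.

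## 4. Non-Adaptive and Indefinite Estimation

### 4.1 Non-adaptive queries

**Theorem 3 (Non-adaptive minimax rate).** *For all $q,k\ge1$, we have $e_{\rm non}(q,k)\asymp\min\{1,q^{1/2}/k\}$.*

Solving the two rates for $k$ gives the following.

**Corollary 1 (Query complexity).** *For $\varepsilon$ below an absolute constant, the worst-case query complexity is $\Theta(q^{1/2}/\varepsilon)$ without adaptivity and $\Theta(\min\{q^{1/3}\varepsilon^{-4/3},q^{1/2}\varepsilon^{-1}\})$ with it.*

Adaptivity therefore saves a factor of order $\max\{1,(q\varepsilon^2)^{1/6}\}$.

### 4.2 Indefinite matrices

Let $e^{\pm}_{\rm ad}$ be the adaptive error when Assumption 1 is replaced by $\|A\|_{\rm N}\le1$. The rate $q^{1/2}/k$ remains available, because the deflation in Hutch++ needs no definiteness. It can now be improved by at most logarithmic factors.

**Theorem 4 (Indefinite matrices).** *For all $q,k\ge1$,*
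$$e^\pm_{\rm ad}(q,k)\gtrsim\frac{\min\{1,q^{1/2}/k\}}{\log^{2}(2+q/k)}.$$

## 5. Discussion

Our rates are worst-case over $\mathcal T$, and particular maps can be easier. Theorem 1 also gives a trade-off between error and rounds of adaptivity, since degree $D$ takes $O(D)$ rounds. We have proved it optimal only at its two ends. The logarithmic gap in Theorem 4 also remains. All proofs follow in the supplementary material.

## Supplementary Material

We use one standard bound throughout. The singular values of an $N\times k$ standard Gaussian matrix, $N\ge k$, lie within $k^{1/2}+x$ of $N^{1/2}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). In lower bounds we may assume that the algorithm makes exactly $k$ orthonormal queries on every symmetric input.

### S1. Proof of Theorem 1

A product with $B$ costs one query, and each $g$ needs at most $\max(2D,1)$ products. This gives the query count.

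Let $\Pi$ project onto the range of $A^{1/2}\Omega$. Then $B=A^{1/2}(I-\Pi)A^{1/2}$, so $0\preceq B\preceq A$. Theorem 10.6 of Halko et al. (2011), with target rank and oversampling both $k$, states that
$$\mathbb E\|(I-\Pi)A^{1/2}\|_{\rm op}\le\Big(1+\sqrt{\tfrac k{k-1}}\Big)\lambda_{k+1}(A)^{1/2}+e\sqrt{\tfrac2k}\Big(\sum_{j>k}\lambda_j(A)\Big)^{1/2}.$$
The right side is at most $7k^{-1/2}$. Hence $\|B\|_{\rm op}\le\beta$ with probability at least $0.9$. Condition on such an $\Omega$.

Put $\lambda=\beta\sin^2\phi$ in the Fourier series
$$|\sin\phi|=\frac8\pi\sum_{m\ge1}\frac{\sin^2(m\phi)}{4m^2-1}.$$
Its terms are nonnegative, and its $D$th partial sum is $\beta^{-1/2}f(\lambda)$. For $D\ge1$ and $\lambda\in[0,\beta]$, it follows that
$$0\le f\le\lambda^{1/2},\qquad \lambda^{1/2}-f\le\frac{2\beta^{1/2}}{\pi D},\qquad r^2\le\frac{2\beta\lambda}{D^2}.$$

Assumption 2 implies
$$\sum_l(u^\top T_lv)^2\le1\quad\text{for all unit vectors }u,v.\tag{1}$$
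In an eigenbasis of $B$, this gives $\sum_l\|f(B)T_lf(B)\|_F^2\le(\operatorname{tr}f(B)^2)^2\le1$. Also $\sum_l\|T_lr(B)\|_F^2\le2q\beta/D^2$.

The vector $Z$ is unbiased for $\mathcal T(B)$, and $\operatorname{var}(g^\top Sg)\le2\|S\|_F^2$ for every matrix $S$. Hence
$$\mathbb E\|Z-\mathcal T(B)\|^2\le4+8q\beta/D^2 .$$
For $D=0$ the bound is $2q\|B\|_F^2\le2q\beta$. Averaging and Markov's inequality finish the proof. ∎

### S2. Reduction to nearly null vectors

**Lemma 1.** *There are constants $C_0,\kappa>0$ such that, for every even $n\ge C_0q$, some traceless $T_1,\dots,T_q$ satisfy Assumption 2 and $\operatorname{tr}(T_lT_m)=\kappa n\,1\{l=m\}$.*

*Proof.* Let $B_1,\dots,B_q$ be independent standard Gaussian matrices of order $d=n/2$, and let $B_\theta=\sum_l\theta_lB_l$. A union bound over nets of three unit spheres gives $\|B_\theta\|_{\rm op}\le Cd^{1/2}\|\theta\|$ for all $\theta$, with probability at least $0.9$. The singular value bound for a $d^2\times q$ matrix gives $\|B_\theta\|_F\ge d\|\theta\|/2$ for all $\theta$, with the same probability.

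Thus $\|\cdot\|_{\rm op}\le(\kappa n)^{-1/2}\|\cdot\|_F$ on the $q$-dimensional space of matrices $\left(\begin{smallmatrix}0&B_\theta\\B_\theta^\top&0\end{smallmatrix}\right)$, for a constant $\kappa$. Take an orthogonal basis of this space with squared norms $\kappa n$. ∎

Fix these matrices, with $C_0$ large and $n\ge k$. Consider the following independent objects:

- a random symmetric *mask* $M$ of order $4n$, with $\|M\|_{\rm N}\le\ell n$ and $\|M\|_F^2\le F$, where $\ell\ge1$;
- $X\in\mathbb R^{n\times4n}$ with independent $N(0,1/n)$ entries;
- a symmetric Gaussian matrix $\Xi$ with density proportional to $\exp(-n\|\Xi\|_F^2/4)$;
- $\theta\sim N(0,\eta^2I_q/q)$, where $0<\eta\le1$.

Set
$$Y=XMX^\top+\Xi+T_\theta+13I,\qquad A=Y/(50\ell n).$$
Let $V\in\mathbb R^{n\times k}$ hold the queries made on $A$, and define
$$W=X^\top V,\qquad \mathcal J=\operatorname{tr}\{(I+W^\top M^2W)^{-1}\}.$$

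**Lemma 2.** *Suppose that an algorithm has error at most $\varepsilon$ with probability $2/3$ on the nuclear norm ball. If $M\succeq0$, it suffices that this hold under Assumption 1. If $\mathbb P(\mathcal J\le J)\ge0.9$ for every $\eta$, then*
$$\ell\varepsilon\ge c\eta_*-C\Big\{\frac{q(n+F)}{n^3}\Big\}^{1/2},\qquad\eta_*^2=\min\Big\{1,\frac{q^2}{nk\min(k,q)+nqJ}\Big\}.$$

*Proof.* Take $\eta=\eta_*$. With probability at least $0.97$ we have $\|X\|_{\rm op}\le4$, $\|\Xi\|_{\rm op}\le3$ and $\|\theta\|\le10$. Then $A$ lies in the relevant class, so the algorithm succeeds with overall probability at least $0.64$.

Condition on $M$ and the algorithm's seed. Enlarge the transcript by recording $w_i=X^\top v_i$ just before the $i$th answer. Each observation is then linear in the Gaussian triple $(X,\Xi,\theta)$, with coefficients determined by earlier observations. By successive Gaussian conditioning, the posterior is Gaussian, with the covariance it would have if the coefficients had been fixed in advance (cf. Traub et al., 1988).

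Let $V_\perp$ complete $V$ to an orthogonal matrix. For fixed coefficients $V,W$, the observations are equivalent to
$$V^\top X,\qquad V^\top(T_\theta+\Xi)V,\qquad V_\perp^\top T_\theta V+V_\perp^\top(XMW+\Xi V).$$
The three noise terms are independent. The rows of the last are independent with covariance $(I+W^\top M^2W)/n$. So the posterior precision of $\theta$ is $q\eta^{-2}I+\mathcal I$, where
$$\theta^\top\mathcal I\theta=\tfrac n2\|V^\top T_\theta V\|_F^2+n\|V_\perp^\top T_\theta V(I+W^\top M^2W)^{-1/2}\|_F^2 .$$
By (1) and $\|T_l\|_{\rm op}\le1$, we have $\operatorname{tr}\mathcal I\le nk\min(k,q)+nq\mathcal J$.

When $\mathcal J\le J$, this trace is at most $q^2/\eta^2$. At least $q/2$ eigenvalues of the posterior covariance are then at least $\eta^2/(3q)$. Hence every ball of radius $c'\eta$ has posterior probability at most $0.01$, for a small constant $c'$. In particular, $\hat\theta=50\ell\hat{\mathcal T}/\kappa$ satisfies $\|\hat\theta-\theta\|\ge c'\eta$ with probability at least $0.89$.

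On the other hand,
$$50\ell\,\mathcal T(A)/\kappa=\theta+\mathcal T(\Xi+XMX^\top)/(\kappa n).$$
The last term is centred because the $T_l$ are traceless. Its mean squared norm is at most $2q(n+F)/(\kappa n^3)$, so with probability $0.99$ its norm is at most ten times the square root of this. These two events and the success event intersect, and the triangle inequality gives the claim. ∎

### S3. Adaptive queries to a Haar matrix

Let $O$ be a Haar orthogonal matrix of order $N\ge10k$. Let $H\in\mathbb R^{N\times k}$ have orthonormal columns $h_1,\dots,h_k$. A procedure makes at most $2k$ adaptive queries $Ov$ or $O^\top v$, each with $v$ in the span of $H$ and the earlier answers. Both $H$ and any side information are independent of $O$.

At each time, let $\mathcal K$ be this span, and let $\mathcal V\subset\mathcal K$ be the subspace on which $O$ is known. Then $O\mathcal V\subset\mathcal K$. Given the past, $O$ maps $\mathcal V^\perp$ to $(O\mathcal V)^\perp$ by a uniformly random isometry. We skip queries whose answers are already determined. Every other query almost surely adds one dimension to both spaces, so $\dim\mathcal K=k+\dim\mathcal V$.

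For $|z|=1$, there is therefore a unique linear map $e_z:\mathcal K\to\mathbb C^k$ with
$$e_z(Hc)=c,\qquad e_z(Ov)=z\,e_z(v)\quad(v\in\mathcal V).$$
We extend it complex-linearly. By induction, $p(z)=e_zx$ is a vector of Laurent polynomials, and $x=\sum_ap^{(a)}(O)h_a$.

The next lemma says that short vectors cannot have polynomials of large volume. Its proof is an adaptive, matrix-valued version of the Szegő recursion and the Bernstein–Szegő identity; see Simon (2005) and Killip and Nenciu (2004) for the classical theory.

**Lemma 3.** *There is a random $\Psi\ge0$ with $\mathbb E\Psi\le16k^2/N$ such that the following holds. For every $j$ and every $N\times j$ matrix $Z$ with columns in the final $\mathcal K$ and $\|Z\|_{\rm op}\le1$,*
$$\int\log^+\det\{(e_zZ)^*(e_zZ)\}\,dm(z)\le3j+\Psi,$$
*where $m$ is the uniform probability measure on the circle.*

*Proof.* Fix $z$ and put $\Gamma=e_z\Pi_{\mathcal K\ominus\mathcal V}e_z^*$. Initially $\Gamma=I_k$. Since $|z|=1$, we also have $\Gamma=e_z\Pi_{\mathcal K\ominus O\mathcal V}e_z^*$. Exchanging $(O,\mathcal V,z)$ with $(O^\top,O\mathcal V,\bar z)$ thus preserves $\Gamma$, and it suffices to analyse a query $Ov$.

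We may take $v$ to be a unit vector in $\mathcal K\ominus\mathcal V$. Then $Ov$ is uniform on the sphere of $(O\mathcal V)^\perp$. Write $Ov=a+\rho y$, where $a\in\mathcal K\ominus O\mathcal V$, $y\perp\mathcal K$ is a unit vector, and $\rho^2=1-\|a\|^2$. With $\alpha=e_zv$ and $\zeta=\bar z\,e_za$, the new matrix is
$$\Gamma'=\Gamma-\alpha\alpha^*+\rho^{-2}(\alpha-\zeta)(\alpha-\zeta)^* .$$

Suppose inductively that $\Gamma$ is invertible. Its two expressions give $\alpha^*\Gamma^{-1}\alpha=1$ and $\zeta^*\Gamma^{-1}\zeta=\|a\|^2$. The update replaces one column of a square factor of $\Gamma$, so
$$\det\Gamma'/\det\Gamma=|1-\xi|^2/\rho^2,\qquad\xi=\alpha^*\Gamma^{-1}\zeta,\quad|\xi|\le\|a\|<1 .$$
Hence $\Gamma'$ is invertible. Averaging the logarithm over $\pm a$ gives $\log(|1-\xi^2|/\rho^2)\ge0$. So $\log\det\Gamma$ does not decrease in conditional expectation.

Next put
$$\gamma=\mathbb E(\|a\|^2/\rho^2)=\frac{k}{N-\dim\mathcal K-2}\le\frac{2k}N .$$
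Given the past, $\mathbb E\Gamma'=\Gamma+\gamma\alpha\alpha^*+(\gamma/k)\Gamma$. By concavity, $\log\det(I+\Gamma)$ increases by at most $2\gamma$ in expectation. Let $\mu_i$ be the eigenvalues of the final $\Gamma$. Then
$$\psi(z)=\log\det\frac{I+\Gamma}2-\frac12\log\det\Gamma=\sum_i\log\cosh\Big(\frac{\log\mu_i}2\Big)$$
is nonnegative, with $\mathbb E\psi(z)\le8k^2/N$. Since $\log\cosh x\ge x-\log2$, any $j$ of the $\mu_i$ have product at most $4^je^{2\psi(z)}$.

At the final time, put $S=O\Pi_{\mathcal V}$ on $\mathcal K$, and $\Pi=\Pi_{\mathcal K\ominus\mathcal V}$. The contraction $S$ has no eigenvalue $\mu$ of modulus one. Indeed, an eigenvector $x$ would lie in the complexification of $\mathcal V$ and satisfy $(z-\mu)e_zx=0$ for all $z$, forcing $x=0$. We may therefore iterate $e_zx=e_z\Pi x+\bar z\,e_zSx$ to obtain
$$e_zZ=e_z\Phi(z),\qquad\Phi(z)=\sum_{i\ge0}\bar z^{\,i}\,\Pi S^iZ .$$
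Parseval's identity and $\|\Pi x\|^2=\|x\|^2-\|Sx\|^2$ give $\int\|\Phi\|_F^2\,dm=\|Z\|_F^2\le j$. The columns of $\Phi$ lie in the range of $\Pi$, so
$$\det\{(e_zZ)^*(e_zZ)\}\le4^je^{2\psi}\det(\Phi^*\Phi)\le4^j\exp(2\psi+\|\Phi\|_F^2).$$
Take $\Psi=2\int\psi\,dm$. ∎

### S4. Masks with few accessible null vectors

**Lemma 4.** *Let $R/k$ exceed a large constant. There are random symmetric matrices $M$ of order $R$ with the following properties. Here $U\in\mathbb R^{R\times k}$ holds the orthonormal queries of an arbitrary adaptive algorithm, and $\mathcal N=\operatorname{tr}\{(I+U^\top M^2U)^{-1}\}$.*

*(a) One may take $M\succeq0$, $\operatorname{tr}M\lesssim R$ and $\|M\|_F^2\lesssim R^2/k$, with $\mathcal N\lesssim k^{3/2}R^{-1/2}$ with probability at least $0.95$.*

*(b) One may take $\|M\|_{\rm N}\lesssim R\log(R/k)$ and $\|M\|_F^2\lesssim R^2/k$, with $\mathcal N\lesssim(k^2/R)\log^2(R/k)$ with probability at least $0.95$.*

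*Proof of (a).* Let $L=\lfloor\log_2(R/k)\rfloor$. For $0\le t<L$, set
$$N_t=\big\lceil R2^{-5t/4}/8+100k\,2^{3(L-t)/4}\big\rceil,\qquad M_t=2^{t-1}\{3I+(O_t+O_t^\top)/2\},$$
where the $O_t$ are independent Haar matrices of order $N_t$. The spectrum of $M_t$ lies in $I_t=[2^t,2^{t+1}]$, and $\sum_tN_t\le R$.

Let $\Lambda$ be the direct sum of the $M_t$, padded with zeros to order $R$. Put $M=Q\Lambda Q^\top$ for an independent Haar matrix $Q$. Geometric summation gives $\operatorname{tr}M\lesssim R$. Since $\|M\|_{\rm op}\le R/k$, the Frobenius bound follows.

**Step 1: queries are polynomials.** Let $u_i$ be the $i$th query and $x_i=Q^\top u_i$. Generate $Q$ as it is needed. Before query $i$, it has been specified on $\mathcal S=\operatorname{span}\{x_j,\Lambda x_j:j<i\}$ and is uniform on the complement.

The component of $u_i$ orthogonal to $Q\mathcal S$ is mapped by $Q^\top$ to a uniform direction in $\mathcal S^\perp$. Generate that direction by projecting a fresh standard Gaussian vector $g_i$. Generate the image under $Q$ of the new component of $\Lambda x_i$ by auxiliary randomness.

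Thus $x_i$ is a linear combination of $g_i$ and the earlier $x_j,\Lambda x_j$. Its coefficients depend on $\Lambda$ only through the earlier products.

Write $G=(g_1,\dots,g_k)$. For $p\in\mathbb R[\lambda]^k$, put $\iota p=\sum_ap^{(a)}(\Lambda)g_a$. Then $x_i=\iota p_i$, where
$$K_0=\mathbb R^k,\qquad p_i\in K_{i-1},\qquad K_i=K_{i-1}+\operatorname{span}(\lambda p_i).$$
The space $K=K_k$ has two properties.

- It is closed under $\partial p=\{p-p(0)\}/\lambda$, because $\partial(\lambda p_i)=p_i$.
- If the columns of $P$ lie in $K$, then $\det\{P(\lambda)^\top P(\lambda)\}$ has degree at most $2k$.

For the second property, note that a minor is alternating in its columns. Its expansion over $K_{i-1}$ and $\lambda p_i$ uses $\lambda p_i$ at most once. By induction, minors from $K_i$ have degree at most $i$. Now apply the Cauchy–Binet formula.

Let $G_t$ and $\iota_tp$ denote the rows in block $t$. With probability at least $0.99$, we have $\|G\|_{\rm op}\le2R^{1/2}$ and all singular values of every $G_t$ lie in $[N_t^{1/2}/2,\,2N_t^{1/2}]$. We work on this event $\mathcal G$.

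**Step 2: the high blocks control the value at zero.** Fix $0\le u<L$ and define
$$\|p\|_{\rm hi}^2=\sum_{t\ge u}2^{u-t}\|\iota_tp\|^2/N_t,\qquad\|p\|_*^2=\|p\|_{\rm hi}^2+\|p(0)\|^2 .$$

A product with $M_t$ costs two queries to $O_t$. Lemma 3 therefore applies to block $t$, with $H=G_t(G_t^\top G_t)^{-1/2}$ and all other randomness as side information. Call the resulting variable $\Psi_t$. For $p\in K$,
$$e_z(\iota_tp)=(G_t^\top G_t)^{1/2}\,p\big(2^{t-1}(3+\operatorname{Re}z)\big).$$
In particular, $\|\cdot\|_{\rm hi}$ is a norm on $K$.

Let $P$ have $j$ columns in $K$ that are orthonormal for this norm, and put $h=\det(P^\top P)$. Apply Lemma 3 to $Z=(2^{t-u}N_t)^{-1/2}\iota_tP$. With $m_t$ the arcsine law on $I_t$, we get
$$\int\log^+h\,dm_t\le(t-u+5)j+\Psi_t .\tag{2}$$

We use the harmonic measure form of the Bernstein–Walsh inequality (Ransford, 1995). For $0<a<b$ and a polynomial $h$ of degree at most $2k$,
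$$\log|h(0)|\le\int_a^b\log|h|\,d\omega+2k\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad d\omega=\frac{\sqrt{ab}\;d\lambda}{\pi\lambda\sqrt{(\lambda-a)(b-\lambda)}}.\tag{3}$$

Take $a=2^u$ and $b=2^L$. On $I_t$ we have $\lambda-2^t\le\lambda-a$ and $(2^{t+1}-\lambda)/(b-\lambda)\le2^{t+1}/b$. Hence $d\omega/dm_t\le2^{(u-t+1)/2}$ there. Combining (2) and (3) gives $\log h(0)\le Cj+\Delta_u$, where
$$\Delta_u=Ck2^{(u-L)/2}+\sum_{t\ge u}2^{(u-t+1)/2}\Psi_t .$$
Since $\mathbb E\Psi_t\le k2^{-3(L-t)/4}$, we have $\mathbb E\Delta_u\lesssim k2^{(u-L)/2}$.

Thus the singular values $s_i$ of $p\mapsto p(0)$ on $(K,\|\cdot\|_{\rm hi})$ satisfy $\prod_{i\le j}s_i^2\le e^{Cj+\Delta_u}$ for every $j$. Write $\operatorname{vol}$ for the square root of a Gram determinant. Using $1+s^2\le2\max(1,s^2)$, we find a constant $C_1$ such that
$$\operatorname{vol}_*(P)\le C_1^{\,j}e^{\Delta_u}\operatorname{vol}_{\rm hi}(P)\quad\text{for every $j$-tuple $P$ in }K.\tag{4}$$

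**Step 3: the high blocks control the low spectrum.** Let $s\ge1$ and suppose $2^u\ge20eC_1s$. Define $\|p\|_{\rm lo}=R^{-1/2}\|\Pi\iota p\|$, where $\Pi$ is the spectral projector of $\Lambda$ on $[-2s,2s]$.

A constant vector $c$ has $\|c\|_{\rm lo}\le2\|c\|$ and $\|c\|_{\rm hi}\le4\|c\|$. Since $\lambda\,\partial p=p-p(0)$, it follows that
$$\|\partial p\|_{\rm hi}\le5\cdot2^{-u}\|p\|_*,\qquad2s\|\partial p\|_{\rm lo}\ge\|p\|_{\rm lo}-2\|p\|_* .$$

Let $j$ count the singular values of the identity $(K,\|\cdot\|_*)\to(K,\|\cdot\|_{\rm lo})$ that are at least $4$. Let $P$ hold the corresponding singular vectors. On their span, $\|\partial p\|_{\rm lo}\ge\|p\|_{\rm lo}/(4s)$. Together with (4), this gives
$$\frac{\operatorname{vol}_{\rm lo}(\partial P)}{\operatorname{vol}_*(\partial P)}\ge\Big(\frac{2^u}{20C_1s}\Big)^je^{-\Delta_u}\,\frac{\operatorname{vol}_{\rm lo}(P)}{\operatorname{vol}_*(P)} .$$
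But $P$ maximizes this ratio among $j$-tuples in $K$, and $\partial P$ is such a tuple. Hence $j\le\Delta_u$.

By (4), at most $\Delta_u$ singular values of the identity $(K,\|\cdot\|_{\rm hi})\to(K,\|\cdot\|_*)$ exceed $eC_1$. Therefore
$$\|p\|_{\rm lo}\le4eC_1\|p\|_{\rm hi}\quad\text{on a subspace of $K$ of codimension at most }2\Delta_u .\tag{5}$$

**Step 4: counting.** Let $\nu(s)$ count the singular values of $MU$ that are at most $s$. There is a $\nu(s)$-dimensional subspace of $\operatorname{span}(p_1,\dots,p_k)$ on which $\iota$ is injective and $\|\Lambda\iota p\|\le s\|\iota p\|$. Since $N_t\ge R2^{-5t/4}/8$, on this subspace we have
$$\|p\|_{\rm lo}^2\ge\frac{3\|\iota p\|^2}{4R},\qquad\|p\|_{\rm hi}^2\le\frac{8s^2\,2^{-3u/4}\|\iota p\|^2}R .\tag{6}$$

Choose the least $u$ with $2^u\ge C_2s^{8/3}$, for a large constant $C_2$. If $u<L$, then Step 3 applies, and (6) shows that our subspace meets the one in (5) only at zero. So $\nu(s)\le2\Delta_u$. If $u\ge L$, use $\nu(s)\le k$. In both cases,
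$$\mathbb E\{\nu(s)1_{\mathcal G}\}\lesssim k2^{-L/2}s^{4/3}.$$
Finally, $\mathcal N\le4\sum_{i\ge0}4^{-i}\nu(2^i)$. Hence $\mathbb E(\mathcal N1_{\mathcal G})\lesssim k2^{-L/2}\asymp k^{3/2}R^{-1/2}$, and Markov's inequality proves (a).

*Proof of (b).* Take $L=\lfloor\log_2\{R/(800k)\}\rfloor$ and $N_t=\lceil R2^{-t}/8\rceil$, so that $N_t\ge100k2^{L-t}$. Include in $\Lambda$ both $M_t$ and an independent copy of $-M_t$. The norm bounds follow by summation. Step 1 is unchanged. Let $\|\cdot\|_{\rm hi}$ sum over both signs, so that (2) holds on $I_t$ and on $-I_t$.

Apply (3) to $h(\lambda)h(-\lambda)$, which has degree at most $2k$ in $\lambda^2$, on the interval $[4^u,4^L]$. In the variable $\lambda>0$, the same comparison of densities gives $d\omega/dm_t\le2^{u-t+3/2}$. The last term of (3) is $O(k2^{u-L})$. So (4) holds with
$$\mathbb E\Delta_u\lesssim k2^{u-L}+\sum_{t\ge u}2^{u-t}k^2/N_t\lesssim Lk2^{u-L}.$$

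Step 3 is unchanged. In (6), the factor $2^{-3u/4}$ becomes $2^{-u}$, so we choose the least $u$ with $2^u\ge C_2s^2$. Then
$$\mathbb E(\mathcal N1_{\mathcal G})\lesssim\sum_{i\ge0}4^{-i}\min\{k,\ Lk2^{-L}4^i\}\lesssim L^2k2^{-L},$$
and Markov's inequality proves (b). ∎

### S5. Proofs of Theorems 2–4

**Upper bounds.** Apply Theorem 1 with $k'=\lfloor k/6\rfloor$. Take $D=0$ in the non-adaptive case and when $k'\ge q$. Take $D=\lceil(q/k')^{1/2}\rceil$ when $q^{1/3}\le k'<q$. In the remaining cases, and whenever $k'<2$, the claimed rate is of order one and the zero estimator suffices.

**Lower bounds.** The errors are nonincreasing in $k$, so we may assume $k\ge k_0$ for a large constant $k_0$. Let $c_0$ be a small constant.

First suppose $k\le c_0q$. Choose an even $n\asymp q$ with $n\ge C_0q$. Each mask below has $F\lesssim n^2/k$, so the subtracted term in Lemma 2 is $O(k^{-1/2})$.

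*Theorem 2.* Use the mask of Lemma 4(a) with $R=4n$. An algorithm for $A$ is also an algorithm for $M$, with internal randomness $(X,\Xi,\theta)$ and queries $X^\top v_i$. Let $U$ orthonormalize these queries. With probability at least $0.99$ we have $XX^\top\succeq I/4$, and then $\mathcal J\le4\mathcal N$. Lemma 2 thus applies with $\ell\asymp1$ and $J\asymp k^{3/2}q^{-1/2}$, giving
$$\eta_*^2\gtrsim\min\{1,\ q^{1/2}k^{-3/2}\}.$$

*Theorem 3.* Let $M$ be $n/k$ times a fixed projector of rank $4k$. Non-adaptive queries are independent of $X$. So $W^\top M^2W$ is $n/k^2$ times a standard $k\times k$ Wishart matrix with $4k$ degrees of freedom. Hence $\mathbb E\mathcal J\le(k^2/n)\,k/(3k-1)$. Lemma 2 applies with $\ell=4$ and $J=10k^2/n$, giving
$$\eta_*^2\gtrsim\min\{1,\ q/k^2\}.$$

*Theorem 4.* Argue as for Theorem 2, using Lemma 4(b). Now $\ell\asymp\log(q/k)$ and
$$\eta_*^2\gtrsim\min\{1,\ q/(k\ell)^2\}.$$

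In all three cases, $k\eta_*^2$ exceeds any given constant once $k_0$ is large and $c_0$ is small. The subtracted term is then at most $c\eta_*/2$, so $\varepsilon\gtrsim\eta_*/\ell$, as required.

Now suppose $k>c_0q$. Take $M=0$ and $n=C_3k$, with $C_3$ a large even constant. Then $\mathcal J=k$ and $\eta_*^2\ge q/(2nk)$. The subtracted term is $Cq^{1/2}/n$, which is at most $c\eta_*/2$ for large $C_3$. Hence $\varepsilon\gtrsim q^{1/2}/k$, even for adaptive algorithms under Assumption 1. This proves all three lower bounds in the remaining range. ∎
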